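# Spearman's rho and the symmetrized Blest coefficient for a panel of judges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agreement within a panel of judges is usually measured by averaging Spearman's rho over all pairs. How much can this average change if the leading ranks receive more weight, as in the symmetrized Blest coefficient $\eta$? For two judges the answer was recently given by Rockel. We determine the exact $(\rho,\eta)$-region for an infinite exchangeable panel, that is, over all copulas of conditionally i.i.d. pairs, together with the unique extremal copulas for $0<\rho<1$. The whole boundary is generated by a single solution of the Lane–Emden equation of index $-1/3$. In the normalization of Kendall's coefficient of concordance, this region contains that of every panel of $d$ judges, and at each interior level of concordance the gap is of exact order $d^{-2}$. We also show that a third judge changes the shape of the region. At vanishing concordance the corner of the two-judge region is replaced by a square-root law, whose constant we compute for $d=3$ and all even $d\ge4$. In particular, for $d\ge 3$ the two-judge bounds fail at every interior level.

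## 1 Introduction

A jury rarely has only two members. When several judges rank the same objects, their agreement is commonly summarized by the mean of Spearman's rho over all pairs of judges, which is an affine function of Kendall's coefficient of concordance [11]. If the first places matter most, one would rather average a top-weighted rank correlation. How far apart can the two averages be, and which juries separate them most?

For a bivariate copula $C$ and $(U,V)\sim C$, let
$$
\rho(C)=1-6\,\mathbb E\bigl[(U-V)^2\bigr],\qquad \eta(C)=1-6\,\mathbb E\bigl[(U-V)^2(2-U-V)\bigr].\tag{1}
$$
The first coefficient is Spearman's rho. The second is the symmetrization, due to Genest and Plante [8], of Blest's coefficient [4]. It is also the population version of the weighted rank correlation $r_W$ of Pinto da Costa and Soares [16], see [19, Sec. 1].

A *panel of size* $d\ge2$ is a random vector $(U_1,\dots,U_d)$ with standard uniform marginals. We think of $U_i$ as the relative rank that judge $i$ gives to a randomly chosen object. Let $\bar\rho$ and $\bar\eta$ be the averages of $\rho$ and $\eta$ over all pairs of distinct judges, and put
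$$
W:=\frac{1+(d-1)\bar\rho}{d},\qquad W_\eta:=\frac{1+(d-1)\bar\eta}{d}.\tag{2}
$$
Thus $W\in[0,1]$ is the population version of Kendall's coefficient, and $W_\eta$ is its top-weighted counterpart. By Lemma 2.1, the set of pairs $(W,W_\eta)$ attained by panels of size $d$ has the form
$$
\mathcal R_d=\{(w,e):0\le w\le1,\ |e-w|\le\omega_d(w)\}
$$
with a concave function $\omega_d$.

In an infinite exchangeable panel, de Finetti's theorem makes the ranks conditionally i.i.d. given a latent variable, which plays the role of the object. We write $\mathcal C_\infty$ for the class of copulas of conditionally i.i.d. pairs, see [14] for a survey, and put
$$
\mathcal R_\infty:=\{(\rho(C),\eta(C)):C\in\mathcal C_\infty\}.
$$

Exact regions of rank correlations have mostly been studied over all bivariate copulas, as in the work of Schreyer, Paulin and Trutschnig [20] on Kendall's tau and Spearman's rho. Regions involving $\eta$ were found by Rockel [18, 19]. In our normalization, [19, Thm. 1.1] states that
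$$
\omega_2(w)=1-w-(1-w)^{4/3}.\tag{3}
$$
The class $\mathcal C_\infty$ is also the one through which Chatterjee's rank correlation and the copula correlation ratio are expressed as measures of concordance [7]. Inner and outer bounds for the region of these two coefficients are given in [2]. Top-weighted concordance statistics for several judges were proposed in [10, 6]. We are not aware of earlier results on $\mathcal R_d$ for $3\le d\le\infty$.

Our main result determines $\mathcal R_\infty$. Let $\theta$ solve
$$
\theta''(r)+\frac2r\,\theta'(r)+3\,\theta(r)^{-1/3}=0,\qquad\theta(0)=1,\quad\theta'(0)=0.\tag{4}
$$
In the variable $\sqrt3\,r$, this is the Lane–Emden equation of stellar structure [5, Ch. IV], here with the negative index $-1/3$. Put
$$
\sigma:=\theta^{2/3},\qquad h:=-\tfrac12\sigma',\qquad w_r:=1-\frac{3\sigma(r)h(r)}{r}.\tag{5}
$$
By Lemma 3.1, $h$ increases from $0$ to $1$ on an interval $[0,r_*]$, and on this interval $w_r$ increases from $0$ to a value $w_*<1$. Define $\omega:[0,1]\to\mathbb R$ by $\omega(0):=0$ and
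$$
\begin{aligned}
\omega(w_r)&:=\frac{(1-w_r)\bigl(w_r+h(r)^2\bigr)}{8h(r)},&&0<r\le r_*,\\
\omega(w)&:=1-w-\kappa\,(1-w)^{4/3},&&w_*\le w\le1,
\end{aligned}
\qquad\text{where }\ \kappa:=\frac{7-w_*}{8(1-w_*)^{1/3}}.\tag{6}
$$
The two formulas agree at $w_*$. Numerically, $r_*\approx1.23$, $w_*\approx0.294$ and $\kappa\approx0.941$. Such decimal values come from a numerical solution of (4) and are not used in any proof.

**Theorem 1.1 (Exact region for an infinite panel).** *We have*
$$
\mathcal R_\infty=\{(w,e):0\le w\le1,\ |e-w|\le\omega(w)\}.
$$
*For every $w\in(0,1)$, exactly one copula in $\mathcal C_\infty$ has $\rho=w$ and $\eta=w+\omega(w)$. Its survival copula is the only copula in $\mathcal C_\infty$ with $\rho=w$ and $\eta=w-\omega(w)$.*

The extremal juries are polarized. Each object receives at most two different ranks, and the intervals between these two ranks are nested. On the upper boundary, the further apart the two ranks are, the larger is the majority that awards the better one. For $w>w_*$, there is in addition a block of leading ranks on which all judges agree. On the lower boundary the picture is reversed.

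The theorem yields the largest value of $|\eta-\rho|$ on $\mathcal C_\infty$, which is about $0.1265$. It also yields the smallest value of $\eta$ on $\mathcal C_\infty$, which is about $-0.01629$, see Corollary 3.5. Two judges drawn independently from one population can therefore have a negative top-weighted correlation, which is impossible for Spearman's rho.

The second result shows that $\omega$ bounds all finite panels, exchangeable or not, and gives the exact order of the error.

**Theorem 1.2 (Finite panels).** *For every $d\ge2$, we have $\mathcal R_d\subset\mathcal R_\infty$. For every $w\in(0,1)$ there is a constant $\gamma(w)>0$ such that*
$$
\frac{\gamma(w)}{d^2}\le\omega(w)-\omega_d(w)\le\Bigl(1+\frac1{\sqrt{15w}}\Bigr)\frac1{d^2}\qquad\text{for all }d\ge2.
$$

A panel has $W=0$ precisely when its rank sum is constant, in which case it is called a *joint mix* [21]. By (3), $\omega_2(w)\sim w/3$ as $w\downarrow0$. Our third result shows that this linear behavior is peculiar to two judges.

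**Theorem 1.3 (Square-root law).** *For every $d\ge3$, we have $\omega_d(w)\sim\sqrt{c_dw}$ as $w\downarrow0$, where*
$$
c_d:=12\max\Bigl\{\operatorname{Var}\Bigl(\frac1d\sum_{i=1}^d\bigl(U_i-\tfrac12\bigr)^2\Bigr):(U_1,\dots,U_d)\text{ is a joint mix}\Bigr\}.
$$
*Moreover, $c_3=\frac1{60}$, $c_d=\frac1{15}$ for even $d\ge4$, and $\frac1{60}\le c_d<\frac1{15}$ for odd $d\ge5$.*

It follows that $\omega_2<\omega_d<\omega$ on $(0,1)$ for every $d\ge3$. It also follows that, for $d\ge 3$, the average $\bar\eta$ can fall below the classical lower bound $-1/(d-1)$ for $\bar\rho$, see Corollary 5.2.

The supporting-line problems of $\mathcal R_\infty$ are instances of the information disclosure problem of Rayo and Segal [17], with a prior carried by a parabola. Priors on curves were studied by Nikandrova and Pancs [15], and general priors by Kramkov and Xu [13]. The closest general theory is that of Kolotilin, Corrao and Wolitzky [12]. They prove duality, give conditions under which nested two-point conditional laws are optimal, and describe such laws by differential equations. Related structures occur in martingale transport [3, 9].

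We take the shape of our extremizers and of our dual certificate from this literature, although the proofs use none of its theorems. What is specific to the present problem is that all supporting lines, in both regimes, are served by the one function $\theta$ and by one certificate, and that the boundary can be integrated to the form (6). Theorem 1.2 is derived from the growth of the certificate away from its zero set, and Theorem 1.3 from a perturbation of joint mixes.

Section 2 expresses both coefficients through conditional moments. Theorems 1.1, 1.2 and 1.3 are proved in Sections 3, 4 and 5. Section 6 treats finitely many objects and lists what remains open.

## 2 Notation and preliminaries

As in [18, 19], we reflect the ranks, so that large values stand for leading places. With $X=1-U$ and $Z=1-V$, expanding (1) gives
$$
\rho(C)=12\operatorname{Cov}(X,Z),\qquad\eta(C)=6\operatorname{Cov}(X^2,Z)+6\operatorname{Cov}(X,Z^2).
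$$
From now on we describe a panel by the reflected ranks $X_i=1-U_i$.

A *signal* is a pair $(X,\Theta)$ in which $X$ is uniform on $[0,1]$ and $\Theta$ is an arbitrary random element. A bar over a random variable denotes its conditional expectation given $\Theta$. We put $Q:=(X-\frac12)^2$ and
$$
W:=12\operatorname{Var}(\bar X),\qquad W_\eta:=12\operatorname{Cov}(\bar X,X^2).\tag{7}
$$
Signals cover both settings of the introduction.

* Let $X',X''$ be conditionally independent copies of $X$ given $\Theta$. We call the copula $C$ of $(1-X',1-X'')$ the *copula of the signal*. Then $(\rho(C),\eta(C))=(W,W_\eta)$, and every $C\in\mathcal C_\infty$ arises in this way.
* Given a panel, let $\Theta=(X_1,\dots,X_d)$ and $X=X_J$, where $J$ is an independent uniform index. Bars then denote arithmetic means over the judges, and (7) agrees with (2) by bilinearity.

In particular, $\mathcal R_d\subset\mathcal R_\infty$.

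Since $\operatorname{Var}(X)=\operatorname{Cov}(X,X^2)=\frac1{12}$ and $\operatorname{Cov}(\bar X,X)=\operatorname{Var}(\bar X)$, every signal satisfies
$$
\begin{gathered}
1-W=12\,\mathbb E\operatorname{Var}(X\mid\Theta),\qquad 1-W_\eta=12\,\mathbb E\operatorname{Cov}(X,X^2\mid\Theta),\\
W_\eta-W=12\operatorname{Cov}(\bar X,Q)=12\operatorname{Cov}(\bar X,\bar Q).
\end{gathered}\tag{8}
$$
If a random variable $Z$ takes the values $x_1$ and $x_2$ with probabilities $p$ and $1-p$, then
$$
\operatorname{Var}(Z)=p(1-p)(x_2-x_1)^2,\qquad\operatorname{Cov}(Z,Z^2)=(x_1+x_2)\operatorname{Var}(Z).\tag{9}
$$

We use two classical joint mixes. One is the *antithetic pair* $(X,1-X)$. The other is the *spherical triple* $X_i=\frac12(1+\langle S,n_i\rangle)$, $i=1,2,3$. Here $S$ is uniform on the unit sphere of $\mathbb R^3$, and $n_1,n_2,n_3$ are unit vectors with sum zero. The marginals are uniform by Archimedes' theorem. Concatenating pairs and triples gives a joint mix of every size $d\ge2$.

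**Lemma 2.1 (Elementary properties).** *For $2\le d\le\infty$, the set $\mathcal R_d$ is convex, contains $(0,0)$ and $(1,1)$, and is invariant under $(w,e)\mapsto(w,2w-e)$. It is compact for finite $d$. All its points satisfy*
$$
(e-w)^2\le\tfrac1{15}\,w(1-w).\tag{10}
$$

*Proof.* Both coefficients are affine under mixtures of panels, and under mixtures of signals if the mixing label is included in $\Theta$. Joint mixes give $(0,0)$, and unanimous panels give $(1,1)$. Replacing $X$ by $1-X$ preserves $W$ and, by (8), changes the sign of $W_\eta-W$. The laws of panels of size $d$ form a weakly compact set on which $W$ and $W_\eta$ are continuous.

Since $\operatorname{Cov}(X,Q)=0$, we have $W_\eta-W=12\operatorname{Cov}(\bar X-WX,Q)$. Now $\operatorname{Var}(\bar X-WX)=W(1-W)/12$ and $\operatorname{Var}(Q)=1/180$, so (10) is the Cauchy–Schwarz inequality. $\square$

Finally, a signal can be *compressed* by a factor $s\in(0,1)$. With probability $s$, we use the given signal with $sX$ in place of $X$. Otherwise $X$ is uniform on $[s,1]$ and is revealed by $\Theta$. In both cases $\Theta$ records which alternative occurred. For a panel, the second alternative means that all judges agree. By (8), compression acts as
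$$
(1-W,\ 1-W_\eta)\longmapsto\bigl(s^3(1-W),\ s^4(1-W_\eta)\bigr).\tag{11}
$$

## 3 The exact region for an infinite panel

By Lemma 2.1, it is enough to maximize $W_\eta-\lambda W$ over all signals. An affine substitution $X\mapsto Y$ absorbs the slope $\lambda$ and leaves the objective $\mathbb E[\bar YY^2]$, where $Y$ is uniform on an interval that depends on $\lambda$. For any continuous $q$, we may add $q(\bar Y)(Y-\bar Y)$ under the expectation, since this term has mean zero. We will construct a family of signals, and one function $q$, such that $\bar Y$ maximizes
$$
m\longmapsto mY^2+q(m)(Y-m)
$$
pointwise under every signal of the family.

### 3.1 The Lane–Emden function

**Lemma 3.1.** *Problem (4) has a unique positive solution on a maximal interval $[0,r_0)$. There is $r_*\in(0,r_0)$ such that $h(0)=0$, $h(r_*)=1$, $h'>0$ on $(0,r_*]$, and $\sigma(r_*)<r_*$. On $(0,r_*]$,*
$$
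\sigma\,(rh'+2h)=r(1+h^2),\tag{12}
$$
*and*
$$
(r^2\sigma h)'=r^2(1-h^2),\qquad\bigl(r^2\sigma^2h+r^3\sigma(1+h^2)\bigr)'=4r^2\sigma(1-h^2).\tag{13}
$$
*The map $r\mapsto w_r$ is an increasing homeomorphism from $(0,r_*]$ onto $(0,w_*]$, where $w_*<1$.*

*Proof.* Problem (4) is equivalent to
$$
\theta(r)=1-3\int_0^rt\Bigl(1-\frac tr\Bigr)\theta(t)^{-1/3}\,dt.
$$
The contraction principle gives a unique solution near $0$. For $r>0$ the equation is regular while $\theta>0$, so the solution extends uniquely and smoothly to a maximal interval. Differentiation gives
$$
-\theta'(r)=3r\int_0^1s^2\theta(rs)^{-1/3}\,ds.
$$
Hence $\theta$ decreases and $-\theta'(r)\ge r$, so that $r_0<\infty$. Moreover $\theta(r)\to0$ as $r\uparrow r_0$, since otherwise $\theta$ and $\theta'$ would have finite limits from which the solution could be continued. Therefore
$$
\frac{h(r)}r=-\frac{\theta'(r)}{3r\,\theta(r)^{1/3}}=\theta(r)^{-1/3}\int_0^1s^2\theta(rs)^{-1/3}\,ds
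$$
increases from $\frac13$ to $\infty$. Thus $h'\ge h/r>0$, and $h$ takes the value $1$ at a unique point $r_*$.

Substituting $\theta=\sigma^{3/2}$ and $\sigma'=-2h$ in (4) gives (12). At $r_*$, this equation reads $\sigma=2r_*/(r_*h'+2)<r_*$. Using $r\sigma h'=r(1+h^2)-2\sigma h$, we find
$$
(r^2\sigma h)'=r^2(1-h^2),\quad(r^2\sigma^2h)'=r^2\sigma(1-3h^2),\quad\bigl(r^3\sigma(1+h^2)\bigr)'=r^2\sigma(3-h^2),
$$
which proves (13). The first identity yields $w_r=3\int_0^1s^2h(rs)^2\,ds$, and the last claim follows. $\square$

### 3.2 The extremal family

The function $\theta$ is needed only on $[0,r_*]$. For $r>r_*$, we now redefine
$$
h(r):=1,\qquad\sigma(r):=\sigma(r_*)-2(r-r_*),
$$
so that $\sigma'=-2h$ on all of $[0,\infty)$. Let
$$
a(r):=-\tfrac12\sigma(r)-r,\qquad b(r):=-\tfrac12\sigma(r)+r,\qquad\mu(r):=-\tfrac12\sigma(r)+rh(r).
$$
Then $a'=h-1$ and $b'=h+1$. The intervals $[a(r),b(r)]$ have length $2r$ and grow out of the point $-\frac12$. Their left endpoint decreases strictly until $r=r_*$ and then stays at $a_*:=a(r_*)$. Since $\mu'=2h+rh'>0$ for $r\notin\{0,r_*\}$, the map $\mu$ is an increasing homeomorphism from $[0,\infty)$ onto $[-\frac12,\infty)$.

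Fix $R>0$ and let $T$ be uniform on $[0,R]$. Given $T=r$, let
$$
Y=\begin{cases}a(r)&\text{with probability }\frac12(1-h(r)),\\ b(r)&\text{with probability }\frac12(1+h(r)).\end{cases}\tag{14}
$$
Then $\mathbb E[Y\mid T]=\mu(T)$. For continuous $f$,
$$
\mathbb Ef(Y)=\frac1{2R}\int_0^R\bigl(f(b)b'-f(a)a'\bigr)\,dr=\frac1{2R}\int_{a(R)}^{b(R)}f(y)\,dy.
$$
Hence $X:=(Y-a(R))/(2R)$ is uniform on $[0,1]$, and $(X,T)$ is a signal. We denote its copula by $C_R$ and write $\rho_R:=\rho(C_R)$ and $\eta_R:=\eta(C_R)$.

**Lemma 3.2 (Coefficients along the family).** *The map $R\mapsto\rho_R$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, with $\rho_R=w_R$ for $R\le r_*$. For all $R>0$, we have $\eta_R=\rho_R+\omega(\rho_R)$.*

*Proof.* Given $T=r$, the two possible values of $X$ have difference $r/R$ and sum $1-(\sigma(r)-\sigma(R))/(2R)$. By (8) and (9),
$$
1-\rho_R=\frac3{R^3}\int_0^Rr^2(1-h^2)\,dr,\qquad\eta_R-\rho_R=\frac3{2R^4}\int_0^Rr^2(1-h^2)\bigl(\sigma(r)-\sigma(R)\bigr)\,dr.
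$$
For $R\le r_*$, both integrals are evaluated by (13). With $\sigma$ and $h$ taken at $R$, we obtain $1-\rho_R=3\sigma h/R$ and
$$
\eta_R-\rho_R=\frac{3\sigma}{8R}\Bigl(1+h^2-\frac{3\sigma h}R\Bigr)=\frac{(1-w_R)(w_R+h^2)}{8h}.
$$
In particular, $1-\eta_{r_*}=\frac18(1-w_*)(7-w_*)=\kappa(1-w_*)^{4/3}$.

For $R>r_*$, the signal is the compression of the signal with parameter $r_*$ by the factor $s=r_*/R$. By (11), we have $1-\rho_R=s^3(1-w_*)$ and $1-\eta_R=\kappa(1-\rho_R)^{4/3}$. Together with Lemma 3.1, this proves all claims. $\square$

### 3.3 The dual certificate

Define a continuous function $q:\mathbb R\to\mathbb R$ by
$$
q(m):=m+\tfrac34\quad\text{for }m\le-\tfrac12,\qquad q(\mu(r)):=\mu(r)^2+r^2\bigl(1-h(r)^2\bigr)\quad\text{for }r\ge0.
$$
For $y\ge a_*$, let $\tau(y)$ be the least $r$ with $y\in[a(r),b(r)]$. The function $\tau$ is continuous. We have $y=a(\tau(y))$ for $y\le-\frac12$ and $y=b(\tau(y))$ for $y\ge-\frac12$. Put
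$$
L(y,m):=my^2+q(m)(y-m),\qquad\Delta(y,m):=L\bigl(y,\mu(\tau(y))\bigr)-L(y,m).
$$

**Proposition 3.3 (Dual certificate).** *For all $y\ge a_*$ and $m\in\mathbb R$, we have $\Delta(y,m)\ge0$, with equality if and only if $m=\mu(\tau(y))$.*

*Proof.* We show that the continuous function $L(y,\cdot)$ increases strictly up to $\mu(\tau(y))$ and decreases strictly afterwards.

(i) *The range $m<-\frac12$.* Here $\partial_mL=(y+\frac12)^2-2(m+\frac12)>0$.

(ii) *The range $m=\mu(r)$ with $0<r<r_*$.* We have $rh'=\mu'-2h$, and (12) says that $\sigma\mu'=r(1+h^2)$. Hence
$$
\frac d{dr}q(\mu(r))=2\mu\mu'+2r(1-h^2)-2r^2hh'=2(\mu-rh)\mu'+2r(1+h^2)=\sigma\mu'.
$$
Furthermore, $a+b=-\sigma$ and $q(\mu)=\mu^2+(\mu-a)(b-\mu)=-\sigma\mu-ab$. It follows that
$$
\frac d{dr}L(y,\mu(r))=\mu'\,\bigl(y^2+\sigma(y-\mu)-q(\mu)\bigr)=\mu'(r)\,\bigl(y-a(r)\bigr)\bigl(y-b(r)\bigr).\tag{15}
$$
Because the intervals are strictly nested, this is positive for $r<\tau(y)$ and negative for $r>\tau(y)$.

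(iii) *The range $m=\mu(r)$ with $r>r_*$.* Now $m=b(r)$ and $q(m)=m^2$, so that
$$
\partial_mL=\bigl(y-b(r)\bigr)\bigl(y+3b(r)\bigr).
$$
By Lemma 3.1, the second factor is at least $a_*+3b(r_*)=2(r_*-\sigma(r_*))>0$. The first factor is positive for $r<\tau(y)$ and negative for $r>\tau(y)$. $\square$

**Lemma 3.4 (Distance from a supporting line).** *Let $R>0$ and $\lambda_R:=-a(R)/R$. For any signal $(X,\Theta)$, put $Y:=a(R)+2RX$. Then*
$$
(\eta_R-\lambda_R\rho_R)-(W_\eta-\lambda_RW)=\frac3{2R^3}\,\mathbb E\,\Delta(Y,\bar Y)\ge0.\tag{16}
$$
*Equality holds if and only if the copula of the signal is $C_R$.*

*Proof.* Since $\mathbb E[q(\bar Y)(Y-\bar Y)]=0$, we have
$$
\mathbb EL(Y,\bar Y)=\mathbb E[Y]\,\mathbb E[Y^2]+\operatorname{Cov}(\bar Y,Y^2)=\mathbb E[Y]\,\mathbb E[Y^2]+\frac{2R^3}3\,(W_\eta-\lambda_RW).
$$
The law of $Y$ is the same for all signals, so the two sides of the identity in (16) differ by a constant that does not depend on the signal. For the signal (14), we have $\tau(Y)=T$ and $\bar Y=\mu(T)$ almost surely, so both sides vanish. This proves (16).

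Suppose that equality holds. Then $\bar Y=\mu(\tau(Y))$ almost surely by Proposition 3.3. Thus $T:=\tau(Y)=\mu^{-1}(\bar Y)$ is almost surely a function of $\Theta$. Given $\Theta$, the variable $Y$ lies in $\{a(T),b(T)\}$ and has mean $\mu(T)$, so its conditional law is (14). Finally,
$$
\mathbb P(T\le r)=\mathbb P\bigl(a(r)\le Y\le b(r)\bigr)=r/R,\qquad 0\le r\le R.
$$
Hence the copula is $C_R$. The converse is clear. $\square$

*Proof of Theorem 1.1.* Let $w\in(0,1)$, and choose $R$ with $\rho_R=w$ by Lemma 3.2. If $C\in\mathcal C_\infty$ has $\rho(C)=w$, then (16) gives $\eta(C)\le\eta_R=w+\omega(w)$, with equality only for $C=C_R$.

The substitution $X\mapsto1-X$ replaces $C$ by its survival copula and changes the sign of $\eta-\rho$. This gives the lower bound and its equality case. Convexity fills the fiber, and (10) settles $w\in\{0,1\}$. $\square$

**Corollary 3.5 (Sharp constants).** *Let $r_1\in(0,r_*)$ be the unique solution of $\sigma(r)=2r$, and let $h_1:=h(r_1)\approx0.16407$. Then*
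$$
\max_{C\in\mathcal C_\infty}|\eta(C)-\rho(C)|=\frac{54(1-w_*)}{(7-w_*)^3},\qquad\eta_{\min}:=\min_{C\in\mathcal C_\infty}\eta(C)=\frac{1-6h_1-3h_1^2}4<0.
$$
*The minimum is attained only by the survival copula of $C_{r_1}$.*

*Proof.* We have $\lambda_R=1$ for $R=-a_*>r_*$. By (16), $\omega$ therefore attains its maximum in $(w_*,1)$. This maximum is the critical value of $t\mapsto t-\kappa t^{4/3}$, which equals $27/(256\kappa^3)=54(1-w_*)/(7-w_*)^3$.

The point $r_1$ exists and is unique because $\sigma$ decreases, $\sigma(0)=1$ and $\sigma(r_*)<r_*$. Since $\lambda_{r_1}=2$, the copula $C_{r_1}$ is the unique maximizer of $\eta-2\rho$ on $\mathcal C_\infty$. The maximum is positive, because the independence copula gives $0$ and differs from $C_{r_1}$. As $w_{r_1}=1-6h_1$, formula (6) shows that the maximum equals
$$
\omega(w_{r_1})-w_{r_1}=\tfrac14(3h_1^2+6h_1-1).
$$
Passing to survival copulas turns $\eta-2\rho$ into $-\eta$. $\square$

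**Remark 3.6.** The elementary bound (10) is numerically close to these constants. It gives $0.1291$ and $-0.01640$ in place of $0.1265$ and $-0.01629$. For strong agreement, however, it has the wrong order. As $w\uparrow1$, it allows deviations of order $\sqrt{1-w}$, whereas $\omega(w)\sim1-w$.

## 4 Finite panels

A panel of $d$ judges can realize the probabilities in (14) only when they are multiples of $1/d$. Random rounding shows that this restriction costs at most a constant times $d^{-2}$. Identity (16) will show that no panel avoids a loss of this order.

*Proof of Theorem 1.2.* The inclusion was shown in Section 2. Fix $w\in(0,1)$ and $R$ with $\rho_R=w$.

*Step 1: random rounding.* Let $T$ be uniform on $[0,R]$, let $p:=\frac12(1-h(T))$, and let $x_1\le x_2$ be the values of $X$ that correspond to $a(T)$ and $b(T)$. Given $T$, choose $N\in\{\lfloor dp\rfloor,\lceil dp\rceil\}$ with mean $dp$. A uniformly chosen set of $N$ judges assigns $x_1$, and the others assign $x_2$. Each judge follows the conditional law (14), so this is a panel.

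We have
$$
\mathbb E\bigl[\tfrac Nd(1-\tfrac Nd)\bigm| T\bigr]=p(1-p)-d^{-2}\operatorname{Var}(N\mid T),\qquad\operatorname{Var}(N\mid T)\le\tfrac14.
$$
By (8) and (9),
$$
\delta:=W-\rho_R=\frac{12}{d^2}\,\mathbb E\Bigl[\frac{T^2}{R^2}\operatorname{Var}(N\mid T)\Bigr]\in[0,d^{-2}].
$$
The difference $W_\eta-\eta_R$ is given by the same expression with the additional factor $x_1+x_2$, so it is nonnegative.

Now mix this panel, with weight $w/(w+\delta)$, with a joint mix. The resulting panel has $W=w$ and $W_\eta\ge\eta_R-\delta\eta_R/w$. By (10), $\eta_R/w\le1+(15w)^{-1/2}$. This proves the upper estimate.

*Step 2: quadratic growth of the certificate.* Let $I:=[a(R),b(R)]$. Choose nondegenerate compact intervals $K\subset K'\subset K''$ in $(0,\min\{R,r_*\})$, each contained in the interior of the next. All constants below depend only on $w$ and these intervals. We claim that there is $c>0$ such that, for $y,m\in I$,
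$$
\begin{aligned}
\Delta(y,m)&\ge c&&\text{if }\tau(y)\in K\text{ and }m\notin\mu(K'),\\
\Delta(y,\mu(r))&\ge c\,(\tau(y)-r)^2&&\text{if }r\in K'.
\end{aligned}\tag{17}
$$
In the first line, $m$ is bounded away from $\mu(\tau(y))$, so the claim follows from Proposition 3.3, continuity and compactness. The same argument gives the second line when $\tau(y)\notin K''$.

Let $\tau(y)\in K''$ and $t\in K''$. On $K''$, the functions $\mu'$, $|a'|$ and $b'$ are bounded below by positive constants, and the sets $a(K'')$ and $b(K'')$ have positive distance. Therefore $\mu'(t)|y-a(t)||y-b(t)|$ is at least a constant times $|\tau(y)-t|$. Integrating (15) between $r$ and $\tau(y)$ completes the proof of (17).

*Step 3: the rounding error is unavoidable.* Put
$$
g(y):=\operatorname{dist}\bigl(h(\tau(y)),\,d^{-1}\mathbb Z\bigr)\,\mathbf 1\{\tau(y)\in K\}.
$$
Let $y_1,\dots,y_d\in I$ have mean $m$, and let $D:=\frac1d\sum_i\Delta(y_i,m)$. We show that
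$$
\frac1d\sum_{i=1}^dg(y_i)^2\le A\,D\tag{18}
$$
with a constant $A$ independent of $d$. If $m\notin\mu(K')$, this follows from the first line of (17), since $g\le1$.

Otherwise $m=\mu(r)$ with $r\in K'$. Replace $y_i$ by $a(r)$ if $y_i<-\frac12$, and by $b(r)$ if not. Since $a$ and $b$ are $2$-Lipschitz, this moves $y_i$ by at most $2|\tau(y_i)-r|$. The old mean is $-\frac12\sigma(r)+rh(r)$, and the new mean is $-\frac12\sigma(r)+rj/d$ for some integer $j$. By the second line of (17),
$$
r\,\Bigl|h(r)-\frac jd\Bigr|\le\frac2d\sum_{i=1}^d|\tau(y_i)-r|\le2\sqrt{D/c}.
$$
On $K'$, the variable $r$ is bounded away from zero and $h$ is Lipschitz. Hence $g(y_i)$ is at most a constant times $|\tau(y_i)-r|+\sqrt D$. Squaring, averaging and using (17) once more gives (18).

*Step 4: conclusion.* Take any panel with $W=w$, and apply (18) to $y_i=a(R)+2RX_i$. Since $\tau(Y)$ is uniform on $[0,R]$, identity (16) yields
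$$
\omega(w)-(W_\eta-W)=\frac3{2R^3}\,\mathbb ED\ge\frac3{2AR^4}\int_K\operatorname{dist}\bigl(h(r),d^{-1}\mathbb Z\bigr)^2\,dr.
$$
The substitution $t=d\,h(r)$ shows that the integral is at least
$$
\frac1{d^3\max_Kh'}\int_{d\,h(K)}\operatorname{dist}(t,\mathbb Z)^2\,dt.
$$
The interval $d\,h(K)$ has length $d\ell$ for a fixed $\ell>0$. The mean of $\operatorname{dist}(t,\mathbb Z)^2$ over intervals of length at least $\ell$ has a positive lower bound. The last expression is therefore at least a constant times $d^{-2}$, which proves the lower estimate. $\square$

The smallest value of $W_\eta$ for $d$ judges is $\min_w(w-\omega_d(w))$. It is at least $\eta_{\min}$, and Theorem 1.2 at $w=w_{r_1}$ shows that it is at most $\eta_{\min}+O(d^{-2})$. By (2), the smallest average top-weighted correlation among $d$ judges is thus
$$
\min\bar\eta=\eta_{\min}-\frac{1-\eta_{\min}}{d-1}+O(d^{-2}).
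$$

## 5 The square-root law

By (8), the difference $W_\eta-W$ is large relative to $\sqrt W$ when the mean rank $\bar X$ is well correlated with $\bar Q$. We therefore try to move the mean rank of a joint mix in the direction of $\bar Q$ while keeping the marginals uniform. The next lemma says which displacements are admissible to first order. It is in the spirit of the description of tangent vectors to Wasserstein space in [1, Ch. 8], and we give a direct proof.

**Lemma 5.1.** *Let $X$ be uniform on $[0,1]$, and let $g$ be a bounded random variable with $\mathbb E[g\mid X]=0$. On an extension of the probability space, there are standard uniform random variables $X^\varepsilon$ with $\|X^\varepsilon-X-\varepsilon g\|_2=o(\varepsilon)$ as $\varepsilon\downarrow0$.*

*Proof.* Let $X^\varepsilon$ be uniform and comonotone with $X+\varepsilon g$. The quantile functions of $X$ and $X+\varepsilon g$ differ by at most $\varepsilon\|g\|_\infty$, so that
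$$
|X^\varepsilon-X-\varepsilon g|\le\varepsilon\|g\|_\infty.
$$
It therefore suffices to show that $\|X^\varepsilon-X-\varepsilon g\|_1=o(\varepsilon)$. This norm is the $1$-Wasserstein distance between the laws of $X$ and $X+\varepsilon g$, that is, the $L^1$-distance between their distribution functions.

Let $f=\sum_jf_j\mathbf 1_{A_j}$ be a simple random variable, where the events $A_j$ form a finite partition. Let $p_j\in L^1(\mathbb R)$ be the density of $\mathbb P(X\in\cdot\,,A_j)$. By the continuity of translations,
$$
\frac{\mathbb P(X\le t)-\mathbb P(X+\varepsilon f\le t)}\varepsilon=\sum_j\frac1\varepsilon\int_{t-\varepsilon f_j}^tp_j(x)\,dx\longrightarrow\sum_jf_jp_j(t)
$$
in $L^1(\mathbb R)$. The limit has norm $\|\mathbb E[f\mid X]\|_1\le\|f-g\|_1$. The triangle inequality for the Wasserstein distance now gives
$$
\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\|X^\varepsilon-X-\varepsilon g\|_1\le2\|f-g\|_1,
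$$
and the right-hand side can be made arbitrarily small. $\square$

*Proof of Theorem 1.3.* In our notation, $c_d=12\max\operatorname{Var}(\bar Q)$ over all joint mixes of size $d$. The maximum exists by weak compactness.

*The constants.* Each $(X_i-\frac12)^2$ has variance $\frac1{180}$. Hence $\operatorname{Var}(\bar Q)\le\frac1{180}$, with equality if and only if all $|X_i-\frac12|$ coincide almost surely. For even $d$, equality is achieved by repeating one antithetic pair. For odd $d$, it is incompatible with $\sum_i(X_i-\frac12)=0$.

Three numbers with sum zero satisfy $(\sum z_i^2)^2=2\sum z_i^4$. Every joint mix of size three therefore has $\mathbb E[\bar Q^2]=\frac23\cdot\frac1{80}$, and so $\operatorname{Var}(\bar Q)=\frac1{120}-\frac1{144}=\frac1{720}$.

For odd $d\ge5$, combine a spherical triple with $(d-3)/2$ repetitions of one independent antithetic pair. This gives
$$
\operatorname{Var}(\bar Q)=\frac{9+4(d-3)^2}{720\,d^2}\ge\frac1{720}.
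$$
All assertions about $c_d$ follow.

*Upper bound.* By (8) and the Cauchy–Schwarz inequality, $(W_\eta-W)^2\le12\,W\operatorname{Var}(\bar Q)$. Every weak limit point of a sequence of panels with $W\to0$ is a joint mix, and $\operatorname{Var}(\bar Q)$ is weakly continuous. Thus $\limsup_{w\downarrow0}\omega_d(w)^2/w\le c_d$.

*Connected joint mixes.* Call a joint mix *connected* if the almost sure identity $f_1(X_1)=\dots=f_d(X_d)$, for measurable $f_i$, forces $f_1$ to be constant almost everywhere. Such mixes exist for every $d\ge3$.

For $d\ge4$, concatenate independent pairs and triples. Two of the coordinates are then independent, so the common value of the $f_i(X_i)$ is constant. For $d=3$, take the spherical triple. Then $(X_1,X_2)$ has a positive density on an open ellipse whose first projection is $(0,1)$. By Fubini's theorem, $f_1$ is almost everywhere constant near each point of $(0,1)$, and hence on $(0,1)$.

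A mixture of joint mixes is connected as soon as one component of positive weight is connected. Hence there are connected joint mixes for which $12\operatorname{Var}(\bar Q)$ is positive and arbitrarily close to $c_d$. Fix one of them.

*Lower bound.* Let $\mathcal H_i:=\{g\in L^2:\mathbb E[g\mid X_i]=0\}$. The orthogonal complement of $\mathcal H_i$ consists of the functions of $X_i$. By connectedness, the orthogonal complement of $\mathcal H_1+\dots+\mathcal H_d$ consists of the constants. Thus $\bar Q-\mathbb E\bar Q$ lies in the closure of this sum.

Bounded variables are dense in $\mathcal H_i$, as one sees by truncating and then subtracting the conditional mean. We can therefore choose bounded $g_i\in\mathcal H_i$ such that $G:=\frac1d\sum_ig_i$ is nonzero and as close to $\bar Q-\mathbb E\bar Q$ in $L^2$ as we wish.

Apply Lemma 5.1 to each pair $(X_i,g_i)$. This gives panels with $\bar X^\varepsilon=\frac12+\varepsilon G+o(\varepsilon)$ and $\bar Q^\varepsilon\to\bar Q$ in $L^2$. Their coefficients satisfy
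$$
W^\varepsilon=12\varepsilon^2\operatorname{Var}(G)+o(\varepsilon^2),\qquad W^\varepsilon_\eta-W^\varepsilon=12\varepsilon\operatorname{Cov}(G,\bar Q)+o(\varepsilon).
$$
Fix $\alpha>1$ and define $\varepsilon$ by $12\varepsilon^2\operatorname{Var}(G)=\alpha w$. For small $w$, we have $W^\varepsilon>w$, and mixing with a joint mix gives $\omega_d(w)\ge(w/W^\varepsilon)(W_\eta^\varepsilon-W^\varepsilon)$. Therefore
$$
\liminf_{w\downarrow0}\frac{\omega_d(w)}{\sqrt w}\ge\sqrt{\frac{12}\alpha}\;\frac{\operatorname{Cov}(G,\bar Q)}{\sqrt{\operatorname{Var}(G)}}.
$$
Let first $\alpha\downarrow1$, then $G\to\bar Q-\mathbb E\bar Q$, and finally $12\operatorname{Var}(\bar Q)\to c_d$. The right-hand side tends to $\sqrt{c_d}$. $\square$

The proof also explains why two judges are exceptional. Their only joint mix is the antithetic pair, and it is not connected.

**Corollary 5.2.** *Let $d\ge3$. Then $\omega_2(w)<\omega_d(w)<\omega(w)$ for all $w\in(0,1)$, and some panel of size $d$ has $\bar\eta<-1/(d-1)$.*

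*Proof.* The inequality $\omega_d<\omega$ is part of Theorem 1.2. Let $w\in(0,1)$. By (3) and Theorem 1.3, there is a panel with coefficients $(w_0,e_0)$ such that $0<w_0<w$ and $1-e_0<(1-w_0)^{4/3}$. Compress it by the factor $s$ with $s^3=(1-w)/(1-w_0)$. By (11), the new panel has $W=w$ and $1-W_\eta<(1-w)^{4/3}$. Hence $\omega_d(w)>\omega_2(w)$.

Theorem 1.3 also gives $w-\omega_d(w)<0$ for small $w>0$. By (2), the inequality $W_\eta<0$ means that $\bar\eta<-1/(d-1)$. $\square$

## 6 Finitely many objects and open problems

### 6.1 Finitely many objects

Theorem 1.1 implies an inequality for observed rankings. For two rankings $P,P'$ of $n\ge2$ objects without ties, the coefficient of [16] is
$$
r_W=1-\frac{6\sum_{k=1}^n(P_k-P'_k)^2(2n+2-P_k-P_k')}{n(n+1)(n^2-1)}.
$$
Given $d$ rankings, let $\widehat W$ and $\widehat W_\eta$ be the averages of Spearman's sample coefficient and of $r_W$ over all $d^2$ ordered pairs. Then $\widehat W$ is Kendall's statistic.

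**Proposition 6.1.** *For any $d$ rankings of $n\ge2$ objects without ties,*
$$
(1-n^{-2})(1+n^{-1})\,\bigl|\widehat W_\eta-\widehat W\bigr|\le\omega\bigl((1-n^{-2})\widehat W\bigr).
$$

*Proof.* Choose an object $\Theta$ and a judge independently and uniformly, and let $Z$ be $\frac{n+1}2$ minus the resulting rank. Since $\mathbb EZ=\mathbb EZ^3=0$, expanding the definitions gives
$$
\widehat W=\frac{12\,\mathbb E[\bar Z^2]}{n^2-1},\qquad\widehat W_\eta-\widehat W=\frac{12\,\mathbb E[\bar ZZ^2]}{(n^2-1)(n+1)}.
$$
Let $V$ be independent and uniform on $[-\frac12,\frac12]$, and put $X:=\frac12+(Z+V)/n$. Then $(X,\Theta)$ is a signal with $W=12n^{-2}\mathbb E[\bar Z^2]$ and, by (8), $W_\eta-W=12n^{-3}\mathbb E[\bar ZZ^2]$. The claim follows from Theorem 1.1. $\square$

The effect described in Corollary 5.2 already appears in small tables. The three rankings
$$
(1,2,3,4,5,6,7),\qquad(6,3,7,4,1,2,5),\qquad(5,7,2,3,6,4,1)
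$$
have the pairwise coefficients $r_W=1-\frac{636}{448}$, $1-\frac{672}{448}$ and $1-\frac{710}{448}$. Their average is $-\frac{337}{672}$, which is less than $-\frac12$.

### 6.2 Open problems

The region $\mathcal R_d$ is now known exactly for $d=2$ and $d=\infty$. For $3\le d<\infty$, we have located its boundary only up to the error in Theorem 1.2, and its exact form is open. We also do not know whether $d^2(\omega(w)-\omega_d(w))$ converges as $d\to\infty$.

The constants $c_d$ for odd $d\ge5$ remain to be determined. For $d=3$, all joint mixes give the same value of $\operatorname{Var}(\bar Q)$. The first-order argument of Section 5 therefore cannot tell which joint mixes are limits of extremal panels.
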